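# The maximum likelihood estimator of a monotone density under arbitrary independent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonparametric maximum likelihood estimator (NPMLE) of a concave distribution function $F$ and its density $f$ from independently right-censored data. Huang and Zhang found its limit law at a fixed point $x$ with $f'(x)<0$ and $G(x)<1$, under a Hölder condition on the censoring distribution $G$. We show that the tangent intercepts of the NPMLE satisfy a max–min formula. From it we derive an exponential inequality with universal constants, valid on every interval $[0,x]$ with positive probability of being at risk at $x$. We also obtain a local limit theorem in which $F$, $G$ and $x$ may vary with the sample size and $G$ needs no regularity. It requires that $f$, suitably rescaled, have a nonconstant limit on a window that is short relative to the reciprocal hazard. When $f'(x)<0$ and $G(x)<1$, the Chernoff limit holds if and only if $G$ is continuous at $x$, and we identify the limit at an atom. For smooth $f$ with negative derivative and Hölder continuous $G$, the supremum error on interior intervals has a Gumbel limit.

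## 1. Introduction

Let $X_1,\dots,X_n$ be iid lifetimes with a concave distribution function $F$, where $F(0)=0$, and let $f$ be its left derivative. Let $Y_1,\dots,Y_n$ be iid censoring times in $(0,\infty]$, independent of the lifetimes, with an arbitrary distribution function $G$. We observe $T_i=\min(X_i,Y_i)$ and $\delta_i=I\{X_i\le Y_i\}$. Our subject is the NPMLE $f_n$ of $f$, with integral $F_n$. Decreasing densities arise for residual lifetimes in renewal processes, and scheduled ends of inspection give $G$ atoms.

Without censoring, $f_n$ is the estimator of Grenander (1956), whose local limit is due to Prakasa Rao (1969). The censored NPMLE was introduced by Laslett (1982) and McNichols and Padgett (1982). Huang and Zhang (1994, Theorem 3) obtained its cube-root limit at a fixed $x$ such that $f'(x)<0$, $G(x)<1$ and $G(x+t)-G(x)=o(|t|^{1/2})$. Huang and Wellner (1995) showed that, at a fixed regular point, it is asymptotically equivalent to the slope of the least concave majorant (LCM) of the Kaplan–Meier estimator.

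Later work has mostly concerned such Grenander-type estimators rather than the NPMLE. Westling and Carone (2020) and Cattaneo, Jansson and Nagasawa (2024) give general limit theorems at fixed interior points. Behavior near a boundary was studied by Kulikov and Lopuhaä (2006) and, when $G$ has mass at the end of follow-up, by Yuen and Musta (2024). In isotonic regression with a continuous positive design density, Mallick, Sarkar and Kuchibhotla (2023) extended the theorem of Wright (1981) to triangular arrays and general convex drifts. Our condition (A) below is of their type. These results do not carry over to the NPMLE, which is defined implicitly and, as Remark 1 shows, is not uniformly close to the Grenander-type estimator.

We prove a limit theorem for the NPMLE itself that needs neither smoothness of $f$ nor regularity of $G$. It assumes only a nonconstant local limit for the rescaled $f$ on a short window. It contains Huang and Zhang's theorem, and it applies at atoms of $G$, near the end of follow-up and at points moving into the tail. It does not cover the interior of a fixed interval on which $f$ is constant. The proof rests on an exact formula for the NPMLE and a distribution-free finite-sample inequality. To our knowledge, all three results are new.

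Throughout, $\int_a^b$ is taken over $(a,b]$, and $\bar F=1-F$, $\bar G=1-G$, $\bar H=\bar F\bar G$. We put $\tau=\sup\{t:\bar H(t)>0\}$ and $H_1(t)=\int_0^tf\bar G\,du$.

## 2. Main results

Let $N_1(t)$ and $N_0(t)$ count the uncensored observations (*failures*) and the censored observations in $(0,t]$, and let $R(t)=\#\{i:T_i>t\}$. Censored observations may be tied, but almost surely no failure is tied with another observation. The NPMLE maximizes
$$\int\log f\,dN_1+\int\log\bar F\,dN_0$$
over left-continuous decreasing $f\ge0$ with $\int f\le1$. As in Huang and Zhang (1994, Section 2), we take it to be a step function that jumps only at failures and vanishes after the last failure $T^*$. We call $0$ and the jump points *knots*. An interval $(\alpha,\beta]$ between consecutive knots is a *block*.

Where $\bar F>0$, let $\lambda=f/\bar F$ be the hazard and put
$$m(t)=t+1/\lambda(t).$$
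This is the point where the tangent to $\bar F$ at $t$ meets the axis. Since $dm=\bar F\,d(1/f)$, the function $m$ is nondecreasing. Define $m_n=t+\bar F_n/f_n$ on $(0,T^*]$ and $m_n=\infty$ afterwards. Then $m_n$ is nondecreasing and constant on blocks, and
$$\bar F_n(t)=\exp\Big\{-\int_0^t\frac{du}{m_n(u)-u}\Big\}.\tag{2.1}$$
For $0\le a<b$, let
$$\vartheta(a,b)=\inf\Big\{\theta>b:\ N_1(b)-N_1(a)\ge R(b)\frac{b-a}{\theta-b}+\int_a^b\frac{u-a}{\theta-u}\,dN_0(u)\Big\}.$$

**Theorem 1.** *For $0<t\le T^*$,*
$$m_n(t)=\max_{a<t}\min_{b\ge t}\vartheta(a,b)=\min_{b\ge t}\max_{a<t}\vartheta(a,b),$$
*where $a$ and $b$ range over $0$ and the failure times.*

When $a$ is a knot, the equation behind $\vartheta(a,b)$ is a reparametrization of the one in Huang and Zhang's forward recursion (their Theorem 2). In terms of $\theta$ it no longer involves the estimate before $a$. This is what yields a formula of the kind familiar from isotonic regression (Barlow et al., 1972).

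Next, fix $x$ with $\bar H(x)>0$, put $\Lambda(t)=\int_0^t\bar G\,du$, and define
$$\tilde f_n(t)=\inf_{0\le a<t}\ \sup_{t\le b\le x}\frac{N_1(b)-N_1(a)}{n\{\Lambda(b)-\Lambda(a)\}}.$$
Given $N_1(x)$, the images under $\Lambda$ of the failures in $(0,x]$ are iid with the decreasing density $f\circ\Lambda^{-1}/H_1(x)$. The function $\tilde f_n\circ\Lambda^{-1}$ is $N_1(x)/n$ times their ordinary Grenander estimator. Let $x_n^*$ be the last knot of $f_n$ in $[0,x]$.

**Theorem 2.** *There are universal constants $C,c>0$ such that, for all $n$, $F$, $G$, all $x>0$ with $\bar H(x)>0$ and all $\varepsilon\in(0,1]$, with probability at least $1-C\exp\{-cn\bar H(x)\varepsilon^2\}$,*
$$e^{-\varepsilon}\bar F\le\bar F_n\le e^{\varepsilon}\bar F\ \text{ on }[0,x],\qquad e^{-\varepsilon}\tilde f_n\le f_n\le e^{\varepsilon}\tilde f_n\ \text{ on }(0,x_n^*].$$

Thus the relative error of $\bar F_n$ is small as soon as the expected number at risk is large. Lemma 1 of Huang and Zhang gives the order $n^{-1/2}$ for fixed $F$, $G$ and $x$.

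**Remark 1.** The LCM of the Kaplan–Meier estimator satisfies no such inequality. Let $F$ be unit exponential, and let $Y=1$ with probability $1-1/n$ and $Y=\infty$ otherwise. With probability bounded away from zero, exactly one subject is at risk after time $1$, and it fails before $1.1$. The LCM at $1/2$ is then at least $5/11$, whereas $F(1/2)<0.4$.

In our main theorem, $F$, $G$ and a finite point $x\in(0,\tau]$ with $\bar F(x)>0$ may all depend on $n$. Let $k=k_n\to\infty$. We measure time by the expected number of failures $\mu=nH_1$, which is continuous and strictly increasing on $[0,\tau)$. If $0<\mu(x)+ks<\mu(\tau)$, define $t_n(s)$ and $\psi_n(s)$ by
$$\mu(t_n(s))=\mu(x)+ks,\qquad \psi_n(s)=\sqrt k\,\Big\{\frac{f(t_n(s))}{f(x)}-1\Big\}.$$
For smaller $s$ put $t_n=0$ and $\psi_n=\infty$. For larger $s$ put $t_n=\tau$ and $\psi_n=-\infty$. We assume:

**(A)** $\psi_n\to\psi$ at the continuity points of a nonincreasing $\psi:\mathbb R\to[-\infty,\infty]$ with $\psi(-\infty)>\psi(\infty)$, and the interior $I$ of $\{|\psi|<\infty\}$ is nonempty.

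**(B)** $\lambda(x)\{t_n(s)-x\}\to0$ for every real $s$.

Let $\Psi$ be a primitive of $\psi$ on $I$, let $W$ be a two-sided standard Brownian motion, and let $Z$ be the left derivative of the LCM of $W+\Psi$ on $I$.

**Theorem 3.** *Under (A) and (B), if $s_{nj}\to s_j\in I$ for $j=1,\dots,p$, then*
$$\Big(\sqrt k\,\Big\{\frac{f_n(t_n(s_{nj}))}{f(x)}-1\Big\}\Big)_{j\le p}\ \to_{\mathcal D}\ \big(Z(s_j)\big)_{j\le p}.$$
*Each $Z(s)$, $s\in I$, has a continuous distribution.*

In the corollaries and examples, $F$ and $G$ are fixed. The first corollary uses Huang and Zhang's normalization,
$$\gamma_n(t)=\Big(\frac{2n\bar G(x)}{f(x)|f'(x)|}\Big)^{1/3}\{f_n(x+tn^{-1/3})-f(x)\},\qquad a(x)=\Big(\frac{f'(x)^2\bar G(x)}{4f(x)}\Big)^{1/3}.$$

**Corollary 1.** *Suppose only that $f'(x)<0$ and $G(x)<1$ at some $x>0$. Put $\rho=\bar G(x)/\bar G(x-)$, and let $\Psi(s)=-s^2$ for $s\ge0$ and $\Psi(s)=-\rho s^2$ for $s<0$. The finite-dimensional distributions of $\gamma_n$ converge to those of the process equal to $Z(a(x)t)$ for $t\ge0$ and $Z(a(x)t/\rho)$ for $t<0$. If $\rho<1$, then $\lim P\{f_n(x)<f(x)\}>1/2$. Hence the conclusion of Huang and Zhang's Theorem 3 holds if and only if $G$ is continuous at $x$.*

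The next result needs no derivative of $f$. For $v$ in a small interval $(0,v_0)$, put $\omega(v)=\{f(t^-)-f(t^+)\}/f(x)$, where $H_1(t^\pm)=H_1(x)\pm v$.

**Corollary 2.** *Let $x>0$ and $\bar H(x)>0$. Suppose that $f$ is continuous at $x$ and is not constant in any neighborhood of $x$. Put $k_n=\sup\{k<nv_0:\sqrt k\,\omega(k/n)\le1\}$. Then $\sqrt{k_n}\{f_n(x)/f(x)-1\}$ is tight. Each of its limit laws is the continuous law of $Z(0)$ for some $\psi$ as in (A).*

**Example 1 (end of follow-up).** Let $\tau<\infty$ and $\bar F(\tau)>0$. Suppose that $\bar G(\tau-t)\sim c_0t^{q}$ and $f(\tau-t)-f(\tau)\sim b_0t$ as $t\downarrow0$, where $b_0,c_0>0$ and $q\ge0$. Take $x=\tau$, $k=n^{2/(3+q)}$ and $c_1=c_0f(\tau)/(1+q)$. Then (A) and (B) hold with $I=(-\infty,0)$ and $\psi(s)=b_0f(\tau)^{-1}(|s|/c_1)^{1/(1+q)}$ on $I$. For every $z>0$,
$$n^{1/(3+q)}\{f_n(\tau-zn^{-1/(3+q)})-f(\tau)\}\to_{\mathcal D}f(\tau)Z(-c_1z^{1+q}).$$

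**Example 2 (the tail).** Let $F$ be unit exponential, let $G$ be exponential, and let $x_n\ge1$. If $n\bar H(x_n)\to\infty$, then (A) and (B) hold at $x_n$ with $k=\{2n\bar H(x_n)\}^{2/3}$ and $\psi(s)=-2s$. So $\sqrt k\{f_n(x_n)/f(x_n)-1\}$ has the usual Chernoff-type limit. The condition is also necessary, because otherwise $P\{f_n(x_n)=0\}$ stays away from zero along a subsequence.

Theorem 2 also yields a global limit. Let $A_1,A_2$ be the constants in the tail expansion $2A_1|t|\exp(-2|t|^3/3-A_2|t|)$ of the density of $\operatorname{argmax}\{W(t)-t^2\}$.

**Corollary 3.** *Let $0<u<v<x$ and $\bar H(x)>0$. Suppose that $f'<0$ on $[0,x]$, and that $f'$ and $G$ are Hölder continuous there with some positive exponent. Then*
$$\log n\,\Big\{\Big(\frac n{\log n}\Big)^{1/3}\sup_{u<t\le v}\frac{|f_n(t)-f(t)|}{|2f(t)f'(t)/\bar G(t)|^{1/3}}-b_n\Big\}$$
*converges to the standard Gumbel law, where*
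$$b_n=1-\frac{A_2}{2^{1/3}(\log n)^{2/3}}+\frac{\frac13\log\log n+\log(A_1A_3)}{\log n},\qquad A_3=2\int_u^v\Big(\frac{f'^2\bar G}{f}\Big)^{1/3}dt.$$

Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5, and the corollaries at the end of Section 5. Two probabilistic lemmas are proved in the Appendix.

## 3. A max–min formula

Put
$$w_n(t)=1-\frac1n\int_0^t\frac{dN_0}{\bar F_n},\qquad D(t)=n\int_0^tf_nw_n\,du-N_1(t).$$
The first lemma is essentially Theorem 1 and Corollary 1 of Huang and Zhang. We include the argument because we allow ties.

**Lemma 1.** *We have $w_n\ge0$ and $D\ge0$, with $D=0$ at the knots and after $T^*$. Moreover,*
$$nw_n\bar F_n=R-D.\tag{3.1}$$

*Proof.* Differentiating the log-likelihood along $(1-\varepsilon)f_n+\varepsilon t^{-1}I_{(0,t]}$ at $\varepsilon=0$ gives
$$J(t):=n\int_0^tw_n\,du-\int_0^t\frac{dN_1}{f_n}\ge0.$$
At a positive knot, small negative $\varepsilon$ is also feasible, so $J=0$ there. Since $w_n$ is nonincreasing, letting $t\to\infty$ shows that $w_n\ge0$. By induction over the blocks, $D=f_nJ$. Finally, integrating $d(nw_n\bar F_n)=-dN_0-nf_nw_n\,dt$ gives (3.1). □

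For $t<\theta$, define
$$U_\theta(t)=\int_0^t\frac1{\theta-u}\Big\{dN_1(u)-\frac{R(u)}{\theta-u}\,du\Big\}.$$
For $a<b<\theta$, integration by parts gives
$$Q_\theta(a,b):=(\theta-a)\{U_\theta(b)-U_\theta(a)\}=R(a)-R(b)\frac{\theta-a}{\theta-b}-\int_a^b\frac{\theta-a}{\theta-u}\,dN_0(u).$$
Hence $\vartheta(a,b)=\inf\{\theta>b:Q_\theta(a,b)\ge0\}$.

**Lemma 2.** *Let $m_n=\hat\theta$ on the block $(\alpha,\beta]$.*

*(i) If $0\le a<\beta$ and $\theta>\hat\theta$, then $Q_\theta(a,\beta)\ge D(a)\ge0$.*

*(ii) If $\alpha<b<\theta<\hat\theta$, then $Q_\theta(\alpha,b)<0$.*

*Proof.* By (3.1), for $a<b$,
$$R(a)-D(a)=nw_n(b)\bar F_n(a)+\int_a^b\frac{\bar F_n(a)}{\bar F_n(u)}\,dN_0(u).\tag{3.2}$$

(i) We have $\beta\le\hat\theta$, and $m_n<\theta$ on $(0,\beta]$. So $\bar F_n(u)/(\theta-u)$ is nonincreasing there, that is, $\bar F_n(a)\ge\bar F_n(u)(\theta-a)/(\theta-u)$ for $a\le u\le\beta$. Insert this in (3.2) with $b=\beta$, and use $w_n(\beta)\ge0$ and $nw_n(\beta)\bar F_n(\beta)=R(\beta)$.

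(ii) For $\alpha<u\le b$, convexity of $\bar F_n$ gives
$$\frac{\bar F_n(\alpha)}{\bar F_n(u)}\le\frac{\hat\theta-\alpha}{\hat\theta-u}<\frac{\theta-\alpha}{\theta-u}.$$
Insert this in (3.2) with $a=\alpha$, and use $D(\alpha)=0$ and $nw_n(b)\bar F_n(b)\le R(b)$. The resulting inequality is strict because $R(\alpha)>0$. □

*Proof of Theorem 1.* Let $t$ lie in the block $(\alpha,\beta]$. By Lemma 2, for all $a<t\le b$,
$$\vartheta(a,\beta)\le m_n(t)\le\vartheta(\alpha,b).$$
Thus $(\alpha,\beta)$ is a saddle point. □

We record two consequences. First, let $\hat F$, $\hat f$ and $\hat m$ refer to the NPMLE computed after censoring all the data at $x$. This leaves $\vartheta(a,b)$ unchanged for $b\le x$, so it only restricts the minimum in Theorem 1 to $b\le x$. Hence $\hat m\ge m_n$, with equality on every block that ends by $x$. By (2.1),
$$\bar F_n\le1-\hat F\ \text{ on }[0,x],\qquad F_n=\hat F\ \text{ on }[0,x_n^*].\tag{3.3}$$

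Second, $M=N_1-\int R\lambda\,du$ is a martingale with bracket $\int R\lambda\,du$. For $x<\theta$, put
$$h(u)=\frac{\theta-x}{\theta-u},\qquad\phi(u)=\frac{\theta-m(u)}{\theta-x},\qquad\mathcal M=\int h\,dM.$$
Since $\lambda(u)-1/(\theta-u)=\lambda(u)h(u)\phi(u)$, on $[0,\theta)$ we have
$$(\theta-x)\,dU_\theta=d\mathcal M+\phi\,d\langle\mathcal M\rangle.\tag{3.4}$$
Here $\phi$ is deterministic and nonincreasing on $(0,\tau)$, and both sides vanish beyond $\tau$.

## 4. Uniform consistency

We now prove Theorem 2. Fix $x$ and write
$$w=\bar G,\quad y=1/\bar F,\quad w_*=w(x),\quad y_*=y(x),\quad r=n\bar H(x)=nw_*/y_*,\quad \ell=1/\lambda(x).$$
Put $K=Ry$, $\sigma(t)=\int_t^xw\,dy$ and
$$S(t)=K(t)+\int_0^ty\,dN_0-n=-\int_0^ty\,dM.$$
Let $F^*$ be the Kaplan–Meier estimator, and let $\theta_j=m(x)-j\varepsilon\ell$ for $j=1,2$. In this section $C$ denotes universal constants.

**Lemma 3.** *If $0<\varepsilon\le1/4$ and $r\varepsilon^2\ge2$, then with probability at least $1-Ce^{-r\varepsilon^2/6}$ all of the following hold:*

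*(a) $|K/(nw)-1|=|R/(n\bar H)-1|\le\varepsilon$ on $[0,x]$;*

*(b) $|\log(\bar F^*/\bar F)|\le2\varepsilon$ on $[0,x]$;*

*(c) $|S(x)-S(t)|\le4\varepsilon nw_*^{1/4}\{w_*+\sigma(t)/y_*\}^{3/4}$ for $0\le t\le x$;*

*(d) $Q_{\theta_1}(x,b)\le\varepsilon r$ for $x<b\le\theta_2$.*

*Proof of Theorem 2.* It suffices to prove the bounds with $C\varepsilon$ in place of $\varepsilon$, on the event of Lemma 3, for $\varepsilon$ below a universal constant. The general statement follows by changing $C$ and $c$. On this event $R(x)>0$, so both $1-\hat F$ and $\bar F_n$ are positive on $[0,x]$.

*Step 1: identities.* Let $\Phi$ be either $\hat F$ or $F_n$, and define on $[0,x]$
$$q=\frac{\bar F}{\bar\Phi},\qquad q^*=\frac{\bar F^*}{\bar\Phi},\qquad\Gamma(t)=\frac{R(t)}{\bar\Phi(t)}+\int_0^t\frac{dN_0}{\bar\Phi}-n.$$
Censoring the data at $x$ does not change the expression for $\Gamma$. By Lemma 1, $\Gamma=D/\bar\Phi\ge0$, where $D$ belongs to $\Phi$, and $\Gamma$ vanishes at the knots of $\Phi$. For $\Phi=\hat F$ it also vanishes from the last failure in $(0,x]$ up to $x$.

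Put $\bar G^*=R/(n\bar F^*)$. It satisfies $n\,d\bar G^*=-dN_0/\bar F^*$, and $1/2\le\bar G^*/w\le2$ by (a) and (b). The product rule gives $d\Gamma=n\bar G^*_-\,dq^*$. Therefore
$$q^*(t)=1+\frac{\Gamma(t)}{n\bar G^*(t)}-\frac1n\int_0^t\Gamma\,d(1/\bar G^*).\tag{4.1}$$
This is a variant of the identity in Huang and Zhang's Proposition 1.

Consider a block of $\Phi$ with density $c_0$ and intercept $\hat\theta$. Direct differentiation gives
$$d\Gamma=K\,dq+q\,dS,\qquad dq=-q^2\xi\,dy,\qquad\xi=c_0(\hat\theta-m).\tag{4.2}$$
Since $\xi$ is nonincreasing, $q$ is first nonincreasing and then nondecreasing on the block. After the last knot, $q$ decreases.

*Step 2: a bound on $\Gamma$.* In this step and the next, $\Phi=\hat F$. At the knots, (4.1) gives $q^*\le1$. By (b) and the shape of $q$,
$$q\le e^{2\varepsilon}\le2\quad\text{on }[0,x].$$
We claim that if $q\ge1/2$ on $[0,t]$, then
$$\Gamma(t)\le3300\,\varepsilon_tnw(t),\qquad\text{where }\varepsilon_t=\varepsilon\{w_*/w(t)\}^{1/4}.\tag{4.3}$$

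We may assume that $t$ lies in a block $(\alpha,\beta]$. Put $B=y_*^{-1}\int_\alpha^tw\,dy$. Since $\sigma(t)\le w(t)y_*$, (c) bounds the oscillation of $S$ by $8\varepsilon_tn\{2w(t)+B\}$ on $[\alpha,x]$, and by $16\varepsilon_tnw(t)$ on $[t,x]$. The variation of $q$ on the block is at most $4$. Integration by parts therefore gives
$$\Big|\int_\alpha^tq\,dS\Big|\le48\varepsilon_tn\{2w(t)+B\},\qquad\Big|\int_t^\beta q\,dS\Big|\le96\varepsilon_tnw(t).$$

If $\xi(t)\ge400\varepsilon_t/y_*$, then $Kq^2\xi\ge50\varepsilon_tnw/y_*$ on $(\alpha,t]$. Integrating (4.2) from $\alpha$, we get
$$\Gamma(t)\le-50\varepsilon_tnB+48\varepsilon_tn\{2w(t)+B\}\le96\varepsilon_tnw(t).$$
Otherwise $Kq^2\xi\le3200\varepsilon_tnw(t)/y_*$ on $(t,\beta]$. Integrating back from $\beta$, we get
$$\Gamma(t)=\int_t^\beta Kq^2\xi\,dy-\int_t^\beta q\,dS\le3296\,\varepsilon_tnw(t).$$
This proves (4.3).

*Step 3: the estimator $\hat F$.* If $q\ge1/2$ on $[0,t]$, then (4.1) and (4.3) give
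$$1-q^*(t)\le C\varepsilon w_*^{1/4}\int_0^t(\bar G^*)^{3/4}\,d(1/\bar G^*)\le4C\varepsilon\{w_*/\bar G^*(x)\}^{1/4}.$$
So $q(t)\ge1-C\varepsilon>1/2$. As $q$ is continuous and $q(0)=1$, it never reaches $1/2$. Thus $|q-1|\le C\varepsilon$ on $[0,x]$, and (4.3) holds throughout.

Let $\hat w$ be the function $w_n$ of the data censored at $x$. On $[0,x)$ we have $n\hat w=Kq-\Gamma$, so $|\hat w/w-1|\le C\varepsilon$. By Lemma 1, $n\int_0^t\hat f\hat w\,du$ majorizes $N_1$ and equals it at the knots. It is therefore the LCM of $N_1$ in the time scale $\int\hat w\,du$. So $\hat f$ is given by the formula for $\tilde f_n$, with $\int\hat w\,du$ in place of $\Lambda$. It follows that $e^{-C\varepsilon}\tilde f_n\le\hat f\le e^{C\varepsilon}\tilde f_n$.

*Step 4: the estimator $F_n$.* Now let $\Phi=F_n$. By (3.3), it remains only to bound $q$ from above on $(x_n^*,x]$. If $T^*\le x$, then $F_n=\hat F$ on $[0,x]$ and we are done. Otherwise, put $\alpha=x_n^*$ and let $(\alpha,\beta]$ be the next block, with intercept $\hat\theta$. By the shape of $q$, it suffices to bound $q(x)$.

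If $\hat\theta\ge\theta_2$, convexity of $\bar F$ gives
$$\frac{\bar F_n(\alpha)}{\bar F_n(x)}=1+\frac{x-\alpha}{\hat\theta-x}\le\frac{1+\lambda(x)(x-\alpha)}{1-2\varepsilon}\le\frac{\bar F(\alpha)}{(1-2\varepsilon)\bar F(x)}.$$
So $q(x)\le q(\alpha)/(1-2\varepsilon)\le1+C\varepsilon$.

If $\hat\theta<\theta_2$, then $x<\beta<\theta_2$. Lemma 2(i), (d) and (a) give
$$D(x)\le Q_{\theta_1}(x,\beta)\le2\varepsilon R(x).$$
By (4.1),
$$q^*(x)\le1+q^*(x)D(x)/R(x)\le1+2\varepsilon q^*(x).$$
With (b), this again gives $q(x)\le1+C\varepsilon$. □

## 5. Asymptotic distribution of the NPMLE

We localize $U_\theta$ and use Lemma 2 as a switching relation in the manner of Groeneboom (1985). The next lemma controls $U_\theta$ outside the local window. Its notation is that of (3.4).

**Lemma 4.** *Let $v_0<\theta$ and $\kappa,z>0$, and put $O(v)=(\theta-x)\{U_\theta(v)-U_\theta(v_0)\}$.*

*(i) If $\phi\le-\kappa$ to the right of $v_0$, then $P\{\sup_{v_0\le v<\theta}O(v)>z\}\le4/(\kappa z)$.*

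*(ii) If $\phi\ge\kappa$ to the left of $v_0$, then*
$$P\Big\{\sup_{v\le v_0}O(v)>z,\ R\ge n\bar H/2\text{ on }[0,v_0]\Big\}\le128/(\kappa z).$$

*Proof of Theorem 3.* Write $\ell=1/\lambda(x)$ and $I=(s_-,s_+)$. Since $\psi_n\ge0$ on $(-\infty,0)$ and $\psi_n\le0$ on $(0,\infty)$, we have $s_-\le0\le s_+$. The functions $\psi_n$ are eventually uniformly bounded on each compact subset of $I$.

*Step 1: preliminary estimates.* If $0<t_n(s)<\tau$, then $dm=\bar F\,d(1/f)$ gives
$$\frac{\sqrt k\,\{m(x)-m(t_n(s))\}}{\ell}=\chi_n(s)\,\frac{\psi_n(s)}{1+k^{-1/2}\psi_n(s)},\tag{5.1}$$
with $\chi_n(s)$ between $1$ and $\bar F(t_n(s))/\bar F(x)$. By (B) and convexity, this ratio tends to $1$ when $s\ge0$ or $s\in I$. It is at least $1$ when $s<0$. So (5.1) equals $\psi_n(s)+o(1)$ uniformly on compact subsets of $I$. Along those $n$ for which it is defined, it tends to $\infty$ for $s<s_-$ and to $-\infty$ for $s>s_+$.

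For $s<s'$ in $I$ and $t=t_n(s)$,
$$k(s'-s)\le n\bar H(t)\lambda(t)\{t_n(s')-t\},\qquad\lambda(t)/\lambda(x)\to1.$$
Hence $n\bar H(t)/k\to\infty$ by (B). Lemma 3(a) and Theorem 2 now give, uniformly on $[0,t_n(s)]$,
$$R/(n\bar H)=1+o_p(1),\qquad\bar F_n/\bar F=1+o_p(k^{-1/2}).\tag{5.2}$$
Also $P\{T^*\ge t_n(s)\}\to1$, because the expected number of later failures tends to infinity.

*Step 2: convergence on compact sets.* Fix $\eta\in\Theta:=(\psi(\infty),\psi(-\infty))$, and take $\theta=m(x)-\eta\ell/\sqrt k$ in (3.4). By (B), $h(t_n(s))\to1$ uniformly for bounded $s$. By (5.1), $\sqrt k\,\phi(t_n(s))\to\psi(s)-\eta$ at continuity points of $\psi$.

On compact subsets of $I$, the increments of $k^{-1/2}M(t_n(\cdot))$ form a martingale with jumps $k^{-1/2}$. By (5.2), its bracket over $(s,s']$ tends to $s'-s$. By Rebolledo's central limit theorem (Andersen et al., 1993, Theorem II.5.1), it converges to Brownian motion. Replacing $M$ by $\mathcal M$ changes it by $o_p(1)$ uniformly, by Doob's inequality. The normalized drift in (3.4) is
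$$\int\sqrt k\,\phi\,h^2\,\frac{R}{n\bar H}\,ds,$$
with the integrand evaluated at $t_n(s)$. By bounded convergence it tends to $\int(\psi-\eta)\,ds$.

Thus the increments of $V_n(s)=k^{-1/2}(\theta-x)U_\theta(t_n(s))$ converge weakly, uniformly on compact subsets of $I$, to those of
$$V_\eta(s)=W(s)+\Psi(s)-\eta s.$$
The convergence is joint for finitely many $\eta$, with the same $W$.

*Step 3: the tails.* For $s'\in I$, consider the overshoot
$$O_n(s')=k^{-1/2}(\theta-x)\sup_{t_n(s')\le v<\theta}\{U_\theta(v)-U_\theta(t_n(s'))\}.$$

Suppose that $s_+=\infty$. Since $\psi(\infty)<\eta$, there is $\kappa>0$ such that, for every large $s'$, eventually $\phi\le-\kappa/\sqrt k$ beyond $t_n(s')$. Lemma 4(i) gives $\limsup_nP\{O_n(s')>z\}\le4/(\kappa z)$. On the other hand, $V_\eta(s')\to-\infty$ almost surely as $s'\to\infty$.

Suppose that $s_+<\infty$, and take $s'<s_+<s''$ close together. Between $t_n(s')$ and $t_n(s'')$, the function $\sqrt k\,\phi$ is bounded above by a constant that does not depend on $s'$ or $s''$. The expected increment of $\langle\mathcal M\rangle$ there is at most $(1+o(1))k(s''-s')$. This stretch therefore contributes $O(\sqrt{s''-s'})$ in expectation to $O_n(s')$. Beyond $t_n(s'')$, either $U_\theta$ is constant or $\sqrt k\,\phi\to-\infty$, so Lemma 4(i) shows that the further contribution is $o_p(1)$. Hence $O_n(s')\to0$ in probability as $n\to\infty$ and then $s'\uparrow s_+$.

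The left tail is treated in the same way, using Lemma 4(ii) and (5.2). Consequently, for $s_n\to s\in I$ and $t=t_n(s_n)$,
$$\Delta_n:=k^{-1/2}(\theta-x)\Big\{\sup_{t\le b<\theta}U_\theta(b)-\sup_{a<t}U_\theta(a)\Big\}\ \to_{\mathcal D}\ \Delta(s,\eta):=\sup_{[s,s_+)}V_\eta-\sup_{(s_-,s]}V_\eta,$$
jointly for finitely many pairs $(s,\eta)$.

*Step 4: switching.* Put $Z_n=\sqrt k\{m(x)-m_n(t)\}/\ell$. When $t\le T^*$, Lemma 2 gives
$$Z_n>\eta\ \Rightarrow\ \Delta_n\ge0,\qquad Z_n<\eta\ \Rightarrow\ \Delta_n\le0.\tag{5.3}$$
The same implications hold for $Z(s)$ and $\Delta(s,\eta)$, by the usual switching relation for an LCM.

The two suprema of $V_\eta-V_\eta(s)$ in $\Delta$ are finite and independent. The one on the right is almost surely positive, so it equals the supremum over $[s+1/j,s_+)$ for large $j$. Each such supremum has a continuous law, since it has an independent Gaussian summand. Hence $P\{\Delta(s,\eta)=0\}=0$. Moreover, $\Delta(s,\eta)$ is continuous in $\eta\in\Theta$, because each supremum is a finite convex function of $\eta$.

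As $\eta\downarrow\psi(\infty)$, the right supremum of $V_\eta-V_\eta(s)$ tends to infinity and the left one stays bounded. This is clear if $\psi(\infty)=-\infty$. Otherwise $s_+=\infty$, and it follows from the unboundedness of $W$. The symmetric statement holds as $\eta\uparrow\psi(-\infty)$.

It follows that $(Z(s_j))_{j\le p}$ takes its values in $\Theta^p$, with the continuous distribution function $P\{\Delta(s_j,\eta_j)<0,\ j\le p\}$. By (5.3) and Step 3, the corresponding variables $Z_n$ converge jointly to it.

*Step 5: return to the density.* By Step 4 and (B), $m_n(t)-t=\ell(1+o_p(1))$. By (5.1) and (5.2),
$$\frac{f_n(t)}{f(t)}=\frac{\bar F_n(t)}{\bar F(t)}\Big\{1+\frac{m(t)-m_n(t)}{m_n(t)-t}\Big\}=1+\frac{Z_n-\psi_n(s_n)+o_p(1)}{\sqrt k}.$$
Multiplying by $f(t)/f(x)=1+\psi_n(s_n)/\sqrt k$ completes the proof. □

*Proof of Corollary 1.* The hypotheses imply $f(x)>0$ and $\bar F(x)>0$. Take $k=\{2nf(x)^2\bar G(x)/|f'(x)|\}^{2/3}$. The right and left derivatives of $H_1$ at $x$ are $f(x)\bar G(x)$ and $f(x)\bar G(x-)$. So $t_n(s)\to x$, which gives (B). Condition (A) holds with $\psi(s)=-2s$ for $s\ge0$ and $\psi(s)=-2\rho s$ for $s<0$. Also $x+tn^{-1/3}=t_n(s_n)$, where $s_n\to a(x)t$ for $t\ge0$ and $s_n\to a(x)t/\rho$ for $t<0$. Theorem 3 gives the convergence.

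By Step 4 and Brownian scaling,
$$P\{Z(0)<0\}=P\{\Xi_1<\rho^{-1/3}\Xi_2\},$$
where $\Xi_1,\Xi_2$ are independent copies of $\sup_{s\ge0}\{W(s)-s^2\}$. They are positive and have a continuous law. So the probability is $1/2$ if $\rho=1$ and is larger if $\rho<1$. □

*Proof of Corollary 2.* The function $\omega$ is positive and nondecreasing, with $\omega(0+)=0$. Hence $k_n\to\infty$ and $k_n/n\to0$, and (B) follows. By the choice of $k_n$, the difference $\psi_n(-s)-\psi_n(s)$ is at most $s^{-1/2}$ for $0<s<1$, and eventually exceeds $s^{-1/2}$ for each $s>1$. By Helly's theorem, every subsequence has a further subsequence along which (A) holds with $I\supset(-1,1)$. Apply Theorem 3 at $s=0$. □

*Proof of Corollary 3.* We use Theorem 2.2 of Durot, Kulikov and Lopuhaä (2012). For the Grenander estimator of a positive density on a compact interval, with a negative Hölder continuous derivative, it asserts exactly the stated limit with $\bar G\equiv1$.

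Since $F$ is not linear on $[v,x]$, Theorem 2 shows that $P\{x_n^*\ge v\}\to1$. It then gives $\sup_{(u,v]}|f_n-\tilde f_n|=O_p(n^{-1/2})$, so we may replace $f_n$ by $\tilde f_n$.

Put $p=H_1(x)$ and $g=f\circ\Lambda^{-1}$. Then $g'=(f'/\bar G)\circ\Lambda^{-1}$ is negative and Hölder continuous. Apply the cited theorem to $g/p$, conditionally on the sample size $N_1(x)=np\{1+O_p(n^{-1/2})\}$. In the notation of the corollary, the normalized supremum is multiplied by $1-(\log p)/(3\log n)+o_p(1/\log n)$, and $A_3$ is replaced by $p^{-1/3}A_3$. The normalized supremum tends to $1$ in probability, so these two changes cancel up to $o_p(1/\log n)$. □

## Appendix

We use the martingale Bernstein inequality (Freedman, 1975; Shorack and Wellner, 1986, Appendix B). If a martingale $L$ starts at $0$ and has jumps bounded by $b$, then
$$P\{|L(t)|\ge z\text{ and }\langle L\rangle(t)\le v\text{ for some }t\}\le2\exp\{-z^2/(2v+2bz/3)\}.$$

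*Proof of Lemma 3.* (a) The process $R/(n\bar H)$ is a martingale, and $R(x)$ is binomial with mean $r$. Doob's inequality, applied to its exponentials, gives the Chernoff bound $2e^{-r\varepsilon^2/3}$ for the failure of (a).

(b) On the event (a), distinct failures in $(0,x]$ have distinct values of $R_-$, all exceeding $R(x)\ge r/2$. Hence
$$\Big|\log\bar F^*(t)+\int_0^t\frac{dN_1}{R_-}\Big|\le\sum_{j>R(x)}j^{-2}\le\frac2r\le\varepsilon.$$
On the same event, $\int dN_1/R_-+\log\bar F$ equals the martingale $\int I\{R_-\ge r/2\}\,dM/R_-$. Its jumps are at most $2/r$, and its bracket is at most $2n^{-1}\int_0^xdy/w\le2/r$. So (a) holds and (b) fails with probability at most $2e^{-r\varepsilon^2/6}$.

(c) For $j\ge0$, let $t_j$ be the first $t\in[0,x]$ with $\sigma(t)\le2^jw_*y_*$, and put $z_j=2^{3j/4}\varepsilon nw_*$. On $[t_j,x]$, the martingale $S-S(t_j)$ has jumps at most $y_*$. On the event (a), its bracket $\int K\,dy$ is at most $2^{j+1}nw_*y_*$. Therefore
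$$P\Big\{\text{(a) holds and }\sup_{[t_j,x]}|S-S(t_j)|>z_j\Big\}\le2\exp(-2^{j/2}r\varepsilon^2/5).$$
These bounds sum to at most $Ce^{-r\varepsilon^2/5}$. Suppose that none of these events occurs. Given $t$, take the least $j$ with $t\ge t_j$. Then $2^jw_*\le2\{w_*+\sigma(t)/y_*\}$ and $|S(x)-S(t)|\le2z_j$, which gives (c).

(d) Use (3.4) with $\theta=\theta_1$. On $(x,\theta_2]$ we have $h\le1/\varepsilon$ and $\phi\le-\varepsilon$. Since $e^z-1\le z+z^2$ for $0\le z\le1$,
$$\exp\{\varepsilon Q_{\theta_1}(x,b)\}\le\exp\Big\{\varepsilon\int_x^bh\,dN_1-\int_x^b(e^{\varepsilon h}-1)R\lambda\,du\Big\}.$$
The right side is a nonnegative supermartingale in $b$ that starts at $1$. So (d) fails with probability at most $e^{-r\varepsilon^2}$. □

*Proof of Lemma 4.* (i) This is a weak form of the Dubins–Savage inequality. Start $\mathcal M$ at $v_0$, and put $\nu=z/\kappa$ and $L=\int d\mathcal M/(\nu+\langle\mathcal M\rangle)$. Then $\langle L\rangle\le1/\nu$, and integration by parts gives
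$$|\mathcal M|\le2(\nu+\langle\mathcal M\rangle)\sup|L|.$$
By (3.4), the event in (i) forces $\mathcal M>\kappa(\nu+\langle\mathcal M\rangle)$ at some time. Then $\sup|L|\ge\kappa/2$, which has probability at most $4/(\kappa^2\nu)=4/(\kappa z)$.

(ii) Put $\nu(v)=n\int_v^{v_0}h^2\,dH_1$, which is the variance of $\mathcal M(v_0)-\mathcal M(v)$. By (3.4), the event in (ii) forces
$$|\mathcal M(v_0)-\mathcal M(v)|>z+\kappa\nu(v)/2\quad\text{for some }v\le v_0.$$
Hence, for some $j\ge0$, the supremum of $|\mathcal M(v_0)-\mathcal M(v)|$ over $\{v:\nu(v)\le2^jz/\kappa\}$ exceeds $2^{j-2}z$. By Doob's inequality, this has probability at most $64\cdot2^{-j}/(\kappa z)$. Summing over $j$ gives the bound. □

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer, New York.

Barlow, R. E., Bartholomew, D. J., Bremner, J. M. and Brunk, H. D. (1972). *Statistical Inference under Order Restrictions.* Wiley, New York.

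Cattaneo, M. D., Jansson, M. and Nagasawa, K. (2024). Bootstrap-assisted inference for generalized Grenander-type estimators. *Ann. Statist.* **52**. arXiv:2303.13598.

Durot, C., Kulikov, V. N. and Lopuhaä, H. P. (2012). The limit distribution of the $L_\infty$-error of Grenander-type estimators. *Ann. Statist.* **40** 1578–1608.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

Grenander, U. (1956). On the theory of mortality measurement, Part II. *Skand. Aktuarietidskr.* **39** 125–153.

Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **2** 539–555. Wadsworth, Belmont, CA.

Huang, J. and Wellner, J. A. (1995). Estimation of a monotone density or monotone hazard under random censoring. *Scand. J. Statist.* **22** 3–33.

Huang, Y. and Zhang, C.-H. (1994). Estimating a monotone density from censored observations. *Ann. Statist.* **22** 1256–1274.

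Kulikov, V. N. and Lopuhaä, H. P. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. *Ann. Statist.* **34** 742–768.

Laslett, G. M. (1982). The survival curve under monotone density constraints with applications to two-dimensional line segment processes. *Biometrika* **69** 153–160.

Mallick, S., Sarkar, S. and Kuchibhotla, A. K. (2023). Generalized asymptotic limit theory and inference for isotonic regression. arXiv:2310.20058.

McNichols, D. T. and Padgett, W. J. (1982). Maximum likelihood estimation of unimodal and decreasing densities based on arbitrarily right-censored data. *Comm. Statist. Theory Methods* **11** 2259–2270.

Prakasa Rao, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A* **31** 23–36.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley, New York.

Westling, T. and Carone, M. (2020). A unified study of nonparametric inference for monotone functions. *Ann. Statist.* **48** 1001–1024.

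Wright, F. T. (1981). The asymptotic behavior of monotone regression estimates. *Ann. Statist.* **9** 443–448.

Yuen, T. P. and Musta, E. (2024). Testing for sufficient follow-up in survival data with a cure fraction. arXiv:2403.16832.
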